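\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Norm}[1]{\|#1\|^2}
\newcommand{\BF}[1]{\|#1\|_F^2}

\title{On a short convergence proof for the greedy deterministic\\ row-action methods with Polyak momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For consistent linear systems, Wu, Zuo, and Wang added Polyak momentum to a single and a multiple greedy row-action method, and derived linear convergence from a two-step error estimate. We prove the estimate for both methods at once. The momentum is handled by one application of Young's inequality, and the linear rate follows by a direct induction, with the same convergence factor on the same parameter range. One coefficient in the original statement is smaller by $\beta^2$ than the one its proof delivers, where $\beta$ is the momentum parameter. We obtain the larger coefficient for all parameters, and the stated one whenever it is at most one, hence throughout the convergence range. A scalar example shows that the stated coefficient cannot hold without a restriction.
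\end{abstract}

\section{Introduction}

Consider a consistent system of linear equations
\begin{equation}\label{eq:system}
  Ax=b,\quad A\in\mathbb{C}^{m\times n},\quad b\in\mathbb{C}^{m},
\end{equation}
with minimum-norm solution $x_\ast=A^\dag b$. The Kaczmarz method \cite{Kac37} approaches $x_\ast$ by projecting onto one equation at a time, and its greedy versions let the residual decide which equations are used. The maximal weighted residual Kaczmarz (MWRK) method \cite{McC77,DG19} takes the most distant hyperplane. The fast deterministic block Kaczmarz (FDBK) method of Chen and Huang \cite{CH22} combines all rows that pass the threshold of Bai and Wu \cite{BW18a,BW18b}.

Wu, Zuo, and Wang \cite{WZW22} equipped these two iterations with a step-size $\alpha\in(0,2)$ and Polyak's momentum term \cite{Pol64} with parameter $\beta>0$, which gives the mMWRK and mFDBK methods. Their main result \cite[Theorems 4.1 and 4.2]{WZW22} states that the errors $e^{(k)}=x^{(k)}-x_\ast$ obey
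\begin{equation}\label{eq:WZW}
  \Norm{e^{(k+1)}}\le\gamma_{k,1}\Norm{e^{(k)}}+\gamma_2\Norm{e^{(k-1)}},\quad k=1,2,\ldots,
\end{equation}
where
\begin{equation}\label{eq:gamma}
  \gamma_{k,1}=(1+3\beta+\beta^2)+(\alpha^2-2\alpha-\alpha\beta)\rho_k,
  \qquad
  \gamma_2=2\beta^2+(1+\alpha)\beta,
\end{equation}
and $\rho_k$ is given in Section \ref{sec:methods} for each method. Linear convergence for small $\beta$ is then deduced from a recurrence lemma of Loizou and Richt\'arik \cite[Lemma 9]{LR20}.

The proof in \cite{WZW22} follows the pattern of \cite{LR20}. It splits the squared error into three parts, subdivides the cross term, and estimates the pieces separately, once for each method. Su, Han, Zeng, and Xie \cite{SHZX23} refined this technique for greedy single-row iterations by a four-part expansion, and Tan et al.\ \cite{TDQG24} used such an expansion for block coordinate descent. The shortest argument of this kind that we know is that of Ji, Sun, and Yin \cite{JSY26}, for a related tensor method with unit step-size. All of these proofs keep the displacement $x^{(k)}-x^{(k-1)}$ as a separate vector and must remove it afterwards. All of them arrive at $1+3\beta+2\beta^2$ rather than the $1+3\beta+\beta^2$ in \eqref{eq:gamma}. This includes \cite{WZW22} itself, as one sees by adding its formulas (4.2)--(4.4).

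In this work, the displacement is never estimated. We first collect all terms that depend on the current error into one vector, whose norm is known exactly by orthogonality. A single cross term remains, and Young's inequality disposes of it. The regrouping is the classical way to write the heavy-ball recursion for a quadratic function \cite{Pol64}, and it is used for the expected iterates in \cite{LR20}. Our observation is that it replaces the whole term-by-term analysis. It also loses less, so that we reach the coefficient stated in \eqref{eq:gamma} throughout the convergence range. For unrestricted $\beta$ that coefficient turns out to be false, and the same argument gives the corrected estimate.

Section \ref{sec:methods} puts the two methods in a common form. Section \ref{sec:analysis} contains the proof, which relies only on elementary linear algebra. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:conclusions} concludes.

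{\it Notation.} We write $[m]=\{1,\ldots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, the symbols $M^\ast$, $M^\dag$, $\Rc(M)$, and $\|M\|_F$ stand for its conjugate transpose, pseudoinverse, range, and Frobenius norm. Its largest and smallest nonzero singular values are $\sigma_1(M)$ and $\sigma_r(M)$. Its $i$th row is $M_{i,:}$, and $M_{U,:}$ consists of the rows indexed by $U$.

\section{The greedy deterministic row-action methods with momentum}\label{sec:methods}

In this section, we recall the methods of \cite{WZW22}. As their definition requires, $A$ has no zero rows. Put
\[
  r^{(k)}=b-Ax^{(k)}=-Ae^{(k)},\qquad
  \psi_i(x^{(k)})=\frac{|r_i^{(k)}|^2}{\Norm{A_{i,:}}},\qquad
  \widehat U_k=\{i\in[m] : r_i^{(k)}\ne0\}.
\]

{\bf The greedy row selection} \cite{BW18a,BW18b}.
{\it Given $\theta\in[0,1]$, choose a nonempty set $U_k\subseteq[m]$ such that
\begin{equation}\label{eq:greedy}
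  \psi_i(x^{(k)})\ge\theta\max_{j\in[m]}\psi_j(x^{(k)})+(1-\theta)\frac{\Norm{r^{(k)}}}{\BF{A}}
  \quad\text{for all } i\in U_k.
\end{equation}}

A maximizing index always qualifies, since $\Norm{r^{(k)}}/\BF{A}$ is a weighted mean of the numbers $\psi_j(x^{(k)})$. Let $\eta_k\in\mathbb{C}^m$ agree with $r^{(k)}$ on $U_k$ and vanish elsewhere. Starting from $x^{(0)}=x^{(1)}\in\Rc(A^\ast)$, the iteration is
\begin{equation}\label{eq:iteration}
  x^{(k+1)}=x^{(k)}+\alpha d_k+\beta(x^{(k)}-x^{(k-1)}),\qquad
  d_k=\frac{\eta_k^\ast r^{(k)}}{\Norm{A^\ast\eta_k}}A^\ast\eta_k,
\end{equation}
for $k=1,2,\ldots$. With the $k$th step we associate the number
\begin{equation}\label{eq:rho}
  \rho_k=\epsilon_k\,\frac{\BF{A_{U_k,:}}}{\sigma_1^2(A_{U_k,:})}\,\sigma_r^2(A),
  \quad\text{where}\quad
  \epsilon_k=\frac{\theta}{\BF{A_{\widehat U_k,:}}}+\frac{1-\theta}{\BF{A}}.
\end{equation}
If $r^{(k)}=0$, these quotients are undefined, and we set $d_k=0$ and $\rho_k=1$. Since $\epsilon_k\ge1/\BF{A}$ and $\sigma_1(M)\le\|M\|_F$, we always have $\rho_k\ge\sigma_r^2(A)/\BF{A}$.

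\subsection{The mMWRK method}

Take $\theta=1$ and $U_k=\{i_k\}$, where $i_k$ maximizes $\psi_i(x^{(k)})$. Then
\[
  d_k=\frac{b_{i_k}-A_{i_k,:}x^{(k)}}{\Norm{A_{i_k,:}}}A_{i_k,:}^\ast
  \quad\text{and}\quad
  \rho_k=\frac{\sigma_r^2(A)}{\BF{A_{\widehat U_k,:}}}.
\]
Thus \eqref{eq:iteration} is the mMWRK method, and $\rho_k$ is the constant $\widetilde\rho_k$ of \cite[Theorem 4.1]{WZW22}.

\subsection{The mFDBK method}

Take $\theta=1/2$ and let $U_k$ contain every index satisfying the inequality in \eqref{eq:greedy}. Then \eqref{eq:iteration} is the mFDBK method, and
\[
  \rho_k=\left(\frac12\frac{\BF{A}}{\BF{A_{\widehat U_k,:}}}+\frac12\right)
  \frac{\BF{A_{U_k,:}}}{\BF{A}}\,\frac{\sigma_r^2(A)}{\sigma_1^2(A_{U_k,:})}
\]
is the constant $\widehat\rho_k$ of \cite[Theorem 4.2]{WZW22}. The corresponding $\gamma_{k,1}$ is called $\gamma_{k,3}$ there.

\section{Convergence analyses}\label{sec:analysis}

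We begin with the one property of the greedy step that is needed. It has nothing to do with momentum, and its proof condenses the standard argument of \cite{BW18a,CH22,WCZ22,WZW22}.

\begin{lemma}\label{lem:step}
For $k=1,2,\ldots$, the iteration \eqref{eq:iteration} satisfies
$-d_k^\ast e^{(k)}=\Norm{d_k}\ge\rho_k\Norm{e^{(k)}}$.
\end{lemma}

\begin{proof}
The iterates and $x_\ast$ lie in $\Rc(A^\ast)$, so $\Norm{r^{(k)}}\ge\sigma_r^2(A)\Norm{e^{(k)}}$. This settles the case $r^{(k)}=0$. Otherwise,
\[
  \Norm{r^{(k)}}=\sum_{j\in\widehat U_k}\psi_j(x^{(k)})\Norm{A_{j,:}}
  \le\BF{A_{\widehat U_k,:}}\max_{j\in[m]}\psi_j(x^{(k)}),
\]
so \eqref{eq:greedy} gives $|r_i^{(k)}|^2\ge\epsilon_k\Norm{A_{i,:}}\Norm{r^{(k)}}$ for $i\in U_k$. Summing over $U_k$, we get
\[
  -(A^\ast\eta_k)^\ast e^{(k)}=\eta_k^\ast r^{(k)}=\Norm{\eta_k}\ge\epsilon_k\BF{A_{U_k,:}}\Norm{r^{(k)}}>0.
\]
In particular $A^\ast\eta_k\ne0$. As $\eta_k$ is supported on $U_k$, it follows that
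\[
  -d_k^\ast e^{(k)}=\Norm{d_k}=\frac{\|\eta_k\|^4}{\Norm{A^\ast\eta_k}}
  \ge\frac{\Norm{\eta_k}}{\sigma_1^2(A_{U_k,:})}\ge\rho_k\Norm{e^{(k)}}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:system} is consistent, $0<\alpha<2$, and $\beta>0$. Let $\{x^{(k)}\}_{k=0}^\infty$ be produced from $x^{(0)}=x^{(1)}\in\Rc(A^\ast)$ by mMWRK, mFDBK, or any other instance of \eqref{eq:iteration}. Then, with $\gamma_{k,1}$ and $\gamma_2$ as in \eqref{eq:gamma},
\begin{equation}\label{eq:main}
  \Norm{e^{(k+1)}}\le(\gamma_{k,1}+\delta_k)\Norm{e^{(k)}}+\gamma_2\Norm{e^{(k-1)}},
  \qquad
  \delta_k=\beta\,\frac{\gamma_{k,1}-(1+\alpha+2\beta)}{1+\alpha+\beta},
\end{equation}
for $k=1,2,\ldots$. We always have $\delta_k<\beta^2$. Moreover, $\delta_k\le0$, so that \eqref{eq:WZW} holds as stated, whenever $\gamma_{k,1}\le1+\alpha+2\beta$. This is the case if $\gamma_{k,1}\le1$ or if $\beta+\beta^2\le\alpha$.
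\end{theorem}

\begin{proof}
By \eqref{eq:iteration}, we have $e^{(k+1)}=u_k-\beta e^{(k-1)}$ with $u_k=(1+\beta)e^{(k)}+\alpha d_k$. Lemma \ref{lem:step} gives
\begin{equation}\label{eq:u}
  \Norm{u_k}=(1+\beta)^2\Norm{e^{(k)}}-\alpha(2+2\beta-\alpha)\Norm{d_k}\le c_k\Norm{e^{(k)}},
\end{equation}
where $c_k=(1+\beta)^2-\alpha(2+2\beta-\alpha)\rho_k\le\gamma_{k,1}-\beta$. For any $t>0$, Young's inequality $2|u^\ast v|\le\Norm{u}/t+t\Norm{v}$ now yields
\begin{equation}\label{eq:young}
  \Norm{e^{(k+1)}}\le\Big(1+\frac{\beta}{t}\Big)c_k\Norm{e^{(k)}}+\beta(\beta+t)\Norm{e^{(k-1)}}.
\end{equation}
Take $t=1+\alpha+\beta$. Then $\beta(\beta+t)=\gamma_2$ and $(1+\beta/t)(\gamma_{k,1}-\beta)=\gamma_{k,1}+\delta_k$, which proves \eqref{eq:main}. Finally, $\gamma_{k,1}\le1+3\beta+\beta^2$ implies $\delta_k\le\beta(\beta+\beta^2-\alpha)/t<\beta^2$, and the remaining claims follow.
\end{proof}

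Next comes the linear convergence of both methods, with the parameter range and the convergence factor of \cite[Remarks 4.1 and 4.2]{WZW22}.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $\rho\in(0,1]$ be a lower bound for all $\rho_k$, for instance $\rho=\sigma_r^2(A)/\BF{A}$. Let $\gamma_1$ be $\gamma_{k,1}$ with $\rho$ in place of $\rho_k$, and put $\tau_1=4+\alpha-\alpha\rho$ and $\tau_2=\alpha(2-\alpha)\rho$. If
\begin{equation}\label{eq:range}
  0<\beta<\frac{\sqrt{\tau_1^2+12\tau_2}-\tau_1}{6},
\end{equation}
then \eqref{eq:WZW} holds at every step, and for $k=0,1,2,\ldots$,
\begin{equation}\label{eq:rate}
  \Norm{x^{(k+1)}-x_\ast}\le q^k\Norm{x^{(0)}-x_\ast}
  \quad\text{with}\quad
  q=\frac{\gamma_1+\sqrt{\gamma_1^2+4\gamma_2}}{2}<1.
\end{equation}
\end{corollary}

\begin{proof}
Since $\rho\le1$, we have $\gamma_1\ge(1+\beta-\alpha)^2+\beta+\alpha\beta>0$. By \eqref{eq:range}, $\gamma_1+\gamma_2-1=3\beta^2+\tau_1\beta-\tau_2<0$. Hence the positive root $q$ of $q^2=\gamma_1q+\gamma_2$ is less than $1$. Also $\gamma_{k,1}\le\gamma_1<1$, so Theorem \ref{thm:main} gives \eqref{eq:WZW}. The bound $\Norm{e^{(k)}}\le q^{k-1}\Norm{e^{(0)}}$ holds for $k=0,1$, and by induction
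\[
  \Norm{e^{(k+1)}}\le(\gamma_1q+\gamma_2)q^{k-2}\Norm{e^{(0)}}=q^k\Norm{e^{(0)}}. \qedhere
\]
\end{proof}

This completes the proof of the main result. The following remarks relate it to earlier work.

\begin{remark}
Table \ref{tab:compare} compares the proofs. Each of them needs a bound like Lemma \ref{lem:step}, so the table records only the treatment of the momentum. An estimate means one use of Young's inequality or of $\Norm{u+v}\le2\Norm{u}+2\Norm{v}$.
\end{remark}

\begin{table}[!htb]
\centering\small\renewcommand\arraystretch{1.2}
\caption{The treatment of the momentum in four convergence proofs.}\label{tab:compare}
\begin{tabular}{lllll}
\hline
Proof & Step-size & Estimates & Reaches \eqref{eq:WZW} & Linear rate from\\
\hline
\cite[Thms.\ 4.1, 4.2]{WZW22} & $0<\alpha<2$ & three per method & no & recurrence lemma\\
\cite[Thm.\ 3.2]{SHZX23} & $0<\alpha<1+\beta$ & two, plus two polarizations & not in general & recurrence lemma\\
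\cite[Thm.\ 3.2]{JSY26} & $\alpha=1$ & two & no & root-location lemma\\
This paper & $0<\alpha<2$ & one & if $\gamma_{k,1}\le1+\alpha+2\beta$ & direct induction\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The recurrence lemma used in \cite{WZW22} gives \eqref{eq:rate} with an extra factor $1+p$, where $p=q-\gamma_1>0$. Corollary \ref{cor:rate} shows that this factor can be dropped. In \cite[Remark 4.1]{WZW22} the factor appears as $p$, which is a misprint. Indeed, for $A=[1]$ and $k=1$ it would give $(1-\alpha)^2\le pq=\gamma_2$, which fails for $\alpha\ne1$ and small $\beta$.
\end{remark}

\begin{remark}
Other values of $t$ in \eqref{eq:young} give further results.

(1) For $t=1+\beta$ and $\alpha\le1+\beta$, the second coefficient is $2\beta^2+\beta$ and the first is
\[
  1+3\beta+2\beta^2-\Big(2\alpha+4\alpha\beta-\alpha^2-\frac{\alpha^2\beta}{1+\beta}\Big)\rho_k
  \le1+3\beta+2\beta^2-(2\alpha+3\alpha\beta-\alpha^2)\frac{\sigma_r^2(A)}{\BF{A}}.
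\]
This recovers the coefficients of \cite[Theorem 3.2]{SHZX23}.

(2) With $\rho$ and $\tau_2$ as in Corollary \ref{cor:rate}, assume only that
\begin{equation}\label{eq:wide}
  0<\beta<\frac{\tau_2}{4-2\alpha\rho}.
\end{equation}
Then $\beta<\alpha/2<1$, and $t=1-\beta$ is allowed. Let $c$ be $c_k$ with $\rho$ in place of $\rho_k$, so that $c\ge c_k$ and $c\ge(1+\beta-\alpha)^2\ge0$. The coefficients in \eqref{eq:young} are at most $c/(1-\beta)$ and $\beta$. These sum to less than $1$, because $c-(1-\beta)^2=(4-2\alpha\rho)\beta-\tau_2<0$. The induction in Corollary \ref{cor:rate} therefore proves linear convergence under \eqref{eq:wide}. This range is strictly larger than \eqref{eq:range}, which forces $\beta<\tau_2/\tau_1\le\tau_2/4$.
\end{remark}

\section{A numerical example}\label{sec:example}

In this section, we show that \eqref{eq:WZW} does not hold for all $\alpha\in(0,2)$ and $\beta>0$, even if $\beta<1$. All decimals below are exact.

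\begin{example}
Let $A=[1]$, $b=0$, $x^{(0)}=x^{(1)}=1$, and $(\alpha,\beta)=(0.2,0.8)$. Then $x_\ast=0$ and $\rho_k=1$, so $\gamma_{k,1}=3.52$ and $\gamma_2=2.24$. Both mMWRK and mFDBK reduce to $x^{(k+1)}=1.6x^{(k)}-0.8x^{(k-1)}$, with the iterates
\[
\begin{array}{c|ccccccc}
k&0&1&2&3&4&5&6\\ \hline
x^{(k)}&1&1&0.8&0.48&0.128&-0.1792&-0.38912
\end{array}
\]
Here $x^{(5)}=-1.4x^{(4)}$ and $x^{(6)}=-3.04x^{(4)}$. After division by $|x^{(4)}|^2$, the two sides of \eqref{eq:WZW} at $k=5$ are
\[
  3.04^2=9.2416
  \quad\text{and}\quad
  3.52\cdot1.4^2+2.24=9.1392.
\]
The left side is the larger one, so \eqref{eq:WZW} fails for both methods.
\end{example}

Thus an estimate valid for every $\beta>0$ needs a correction such as the term $\delta_k$ in \eqref{eq:main}. The example lies outside \eqref{eq:range} and does not affect the linear convergence asserted in \cite{WZW22}.

\section{Conclusions}\label{sec:conclusions}

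The convergence theory of the mMWRK and mFDBK methods follows from the usual bound for a greedy step, the identity in \eqref{eq:u}, and one use of Young's inequality. This gives the two-step estimate of Wu, Zuo, and Wang with its stated coefficients on their whole convergence range, a corrected estimate for all parameters, and their linear rate without a prefactor. Like the earlier bounds, these do not show that momentum accelerates the iteration. Explaining the speed-up observed in \cite{WZW22} will require more information about the greedy steps than Lemma \ref{lem:step} provides.

\begin{thebibliography}{99}

\bibitem{BW18a}
Z.-Z. Bai and W.-T. Wu, \emph{On greedy randomized Kaczmarz method for solving large sparse linear systems}, SIAM J. Sci. Comput. 40 (2018), A592--A606.

\bibitem{BW18b}
Z.-Z. Bai and W.-T. Wu, \emph{On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems}, Appl. Math. Lett. 83 (2018), 21--26.

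\bibitem{CH22}
J.-Q. Chen and Z.-D. Huang, \emph{On a fast deterministic block Kaczmarz method for solving large-scale linear systems}, Numer. Algorithms 89 (2022), 1007--1029.

\bibitem{DG19}
K. Du and H. Gao, \emph{A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm}, Numer. Math. Theory Methods Appl. 12 (2019), 627--639.

\bibitem{JSY26}
L.-L. Ji, J. Sun, and J.-F. Yin, \emph{Residual-based Kaczmarz methods for tensor linear equations with t-product}, arXiv:2606.06057 (2026).

\bibitem{Kac37}
S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.

\bibitem{LR20}
N. Loizou and P. Richt\'arik, \emph{Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods}, Comput. Optim. Appl. 77 (2020), 653--710.

\bibitem{McC77}
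S. F. McCormick, \emph{The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space}, Indiana Univ. Math. J. 26 (1977), 1137--1150.

\bibitem{Pol64}
B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4(5) (1964), 1--17.

\bibitem{SHZX23}
Y. Su, D. Han, Y. Zeng, and J. Xie, \emph{On the convergence analysis of the greedy randomized Kaczmarz method}, arXiv:2307.01988 (2023).

\bibitem{TDQG24}
L.-Z. Tan, M.-Y. Deng, J.-L. Qiu, and X.-P. Guo, \emph{On the adaptive deterministic block coordinate descent methods with momentum for solving large linear least-squares problems}, arXiv:2410.20108 (2024).

\bibitem{WCZ22}
N.-C. Wu, L.-X. Cui, and Q. Zuo, \emph{On the relaxed greedy deterministic row and column iterative methods}, arXiv:2203.15186 (2022).

\bibitem{WZW22}
N.-C. Wu, Q. Zuo, and Y. Wang, \emph{On the Polyak momentum variants of the greedy deterministic single and multiple row-action methods}, arXiv:2212.06358 (2022). Statements and numbering refer to the arXiv version.

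\end{thebibliography}

\end{document}
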